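# A Short Convergence Proof for Push-LSVRG-UP over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Push-LSVRG-UP*, due to Hu, Chen, Li, Shen and Zhang, minimizes a strongly convex finite sum over an unbalanced directed network. The original proof of its linear convergence builds a perturbed four-dimensional system of inequalities, bounds its spectral radius, and then controls the perturbation. This paper proves the same theorem by bounding a single exponentially weighted sum of errors. The sum controls the stochastic gradients, the gradients control the disagreement, and strong convexity closes the loop. The proof is self-contained and gives a larger step-size range, a faster rate, and an explicit constant.

## 1 Introduction

In many learning and control tasks, the data are spread over agents whose communication links may work in one direction only. A standard model for such tasks is

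$$
\min_{\tilde z\in\mathbb R^n}\ \frac1m\sum_{i=1}^m f_i(\tilde z),\qquad f_i(\tilde z)=\frac1{q_i}\sum_{j=1}^{q_i}f_{i,j}(\tilde z),\tag{1}
$$

where only agent $i$ knows the components $f_{i,j}$. Hu et al. [1] proposed *Push-LSVRG-UP* for this problem. Their main result, [1, Theorem 1], gives a step-size range, a linear rate and an iteration complexity. Our aim is a simpler proof of that result.

### 1.1 Literature Review

Push-sum allows optimization with column-stochastic weights [2]. Together with gradient tracking, it gives the linearly convergent methods *Push-DIGing* [3] and *ADD-OPT* [4]. Variance reduction was combined with gradient tracking in [5] for doubly stochastic weights, and in *Push-SAGA* [6] for column-stochastic weights. *Push-LSVRG-UP* uses the loopless SVRG estimator [7] and lets each agent choose its own triggering probability.

The analysis in [1] follows the scheme of [6], and we know of no other proof of its theorem. It couples the agreement, optimality, snapshot and tracking errors through a $4\times4$ matrix. Most of the work goes into the tracking error, which requires bounds on differences of consecutive gradients and iterates. The transient of push-sum leaves an additional perturbation, which needs its own Gronwall-type argument.

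Our proof draws on the following known ideas.

- Closing a loop of estimates in a truncated, exponentially weighted norm is the small-gain method of Nedić, Olshevsky and Shi [3]. They use a weighted maximum. We use a weighted sum of squares, as in [8].
- Subtracting the gradient from the tracker removes consecutive gradient differences; see, for example, [9]. Alghunaim [10] uses the same centered variable as we do, for doubly stochastic weights and noise of bounded variance.
- Comparing the push-sum ratios directly with the network average goes back at least to [2]; see also [11].
- Lemma 1 collects facts from [12] and [13], and the second-moment estimate in Lemma 3 is the usual one for loopless SVRG [7]. We prove both lemmas in full.

### 1.2 Statement of Contributions

1. We derive [1, Theorem 1] from three short estimates. No system matrix, spectral radius or bound on consecutive differences is needed. An exact recursion for the disagreement removes the push-sum perturbation, and the convergence of the push-sum weights is never used.
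2. The argument gives a stronger statement. The ratio of the largest to the smallest triggering probability drops out, and the directivity constant is replaced by the skewness of the Perron vector. If the components are convex, the complexity becomes linear in the condition number.

### 1.3 Organization

Section 2 fixes the setting and Section 3 recalls the algorithm. Section 4 states the theorem and proves the three estimates. Section 5 concludes, and the Appendix combines the estimates.

## 2 Preliminaries

### 2.1 Basic Notations

A network variable is a matrix $X\in\mathbb R^{m\times n}$ whose $i$-th row $X^i$ belongs to agent $i$.

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Euclidean (Frobenius) inner product and norm |
| $1_m$ | all-ones vector in $\mathbb R^m$ |
| $J$ | the orthogonal projection $\frac1m1_m1_m^\top$ |
| $\nabla F(X)$ | the matrix with rows $\nabla f_i(X^i)$ |
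| $\mathbb E_k$ | expectation given all random draws before iteration $k$ |

### 2.2 Communication Network Model

The weight matrix $A=[a_{ij}]$ is nonnegative, with $a_{ij}>0$ exactly when agent $j$ sends to agent $i$. As in [1], every agent is its own neighbor, so $a_{ii}>0$.

**Assumption 1.** $A$ is primitive and $1_m^\top A=1_m^\top$.

Thus $JA=J$, and by the Perron–Frobenius theorem there is a positive vector $\pi$ with $A\pi=\pi$ and $1_m^\top\pi=1$. Let $\bar\pi$ and $\underline\pi$ be its largest and smallest entries, and define

$$
\|X\|_\pi^2:=\sum_{i=1}^m\frac{\underline\pi}{\pi_i}\|X^i\|^2,\qquad \sigma_A:=\|A-\pi1_m^\top\|_\pi,\qquad \vartheta:=\frac{\bar\pi}{\underline\pi}.
$$

Here $\sigma_A$ is an induced operator norm. The scaling factor $\underline\pi$ does not affect it, so it equals the $\sigma_A$ of [1].

### 2.3 Problem Reformulation

**Assumption 2.** There is $\mu>0$ such that $\langle a-b,\nabla f_i(a)-\nabla f_i(b)\rangle\ge\mu\|a-b\|^2$ for all $i$ and all $a,b\in\mathbb R^n$.

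**Assumption 3.** Every $\nabla f_{i,j}$ is $L$-Lipschitz.

The components $f_{i,j}$ need not be convex. Put $\mathcal Q:=L/\mu\ge1$, and let $\tilde z^*$ be the unique solution of (1). The network seeks the matrix $z^*$ whose rows all equal $\tilde z^*$. It satisfies $Jz^*=z^*$ and $J\nabla F(z^*)=0$.

## 3 Algorithm Description

Fix a step-size $\alpha>0$ and probabilities $p_i\in(0,1]$, with minimum $\underline p$ and maximum $\bar p$. Start from any $x_0=z_0=w_0$, with $y_0=1_m$ and $v_0=\nabla F(z_0)$.

At iteration $k$, agent $i$ draws $s_k^i$ uniformly from $\{1,\dots,q_i\}$ and forms

$$
g_k^i=\nabla f_{i,s_k^i}(z_k^i)-\nabla f_{i,s_k^i}(w_k^i)+\nabla f_i(w_k^i).\tag{2}
$$

In particular, $g_0=v_0$. The agent sets $w_{k+1}^i=z_k^i$ with probability $p_i$, and $w_{k+1}^i=w_k^i$ otherwise. All draws are independent. With $Y_k:=\operatorname{diag}\{y_k\}$, the remaining updates are

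$$
\begin{aligned}
x_{k+1}&=Ax_k-\alpha v_k, & y_{k+1}&=Ay_k,\\
z_{k+1}&=Y_{k+1}^{-1}x_{k+1},\qquad & v_{k+1}&=Av_k+g_{k+1}-g_k.
\end{aligned}\tag{3}
$$

**Remark 1.** Recursion (2)–(3) is the one analyzed in [1]. The pseudocode printed there passes the estimator to the tracker one step later, so that $v_{k+1}=Av_k+g_k-g_{k-1}$ with $g_{-1}:=g_0$. We call this the *lagged variant* and cover it as well.

## 4 Convergence Analysis

### 4.1 Main Results

Define

$$
\eta:=1-\frac{\mu\alpha}4,\qquad R:=\|z_0-z^*\|+\alpha\|\nabla F(z^*)\|.
$$

**Theorem 1.** *Under Assumptions 1–3, let*

$$
0<\alpha\le\min\left\{\frac{\underline p}{\mu},\ \frac{(1-\sigma_A)^2}{100\,\vartheta L\mathcal Q}\right\}.\tag{4}
$$

*Then Push-LSVRG-UP and its lagged variant both satisfy*

$$
\sum_{k=0}^\infty\eta^{-2k}\,\mathbb E\|z_k-z^*\|^2\le\left(\frac R{\mu\alpha}\right)^2.\tag{5}
$$

*Consequently, $\mathbb E\|z_k-z^*\|^2=\mathcal O(\eta^{2k})$, and $\|z_k-z^*\|=o(\eta^k)$ almost surely. Moreover, $\mathbb E\|z_k-z^*\|^2\le\epsilon$ whenever*

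$$
k\ge\frac2{\mu\alpha}\ln\frac{R^2}{\mu^2\alpha^2\epsilon}.\tag{6}
$$

The proof is completed in the Appendix.

**Remark 2 (Theorem 1 contains the theorem of [1]).** The step-size condition in [1, Theorem 1] is

$$
0<\alpha\le\min\left\{\frac{(1-\sigma_A)\underline p}{6\mu},\ \frac{(1-\sigma_A)^2\underline p}{480\,\delta L\mathcal Q\bar p}\right\},\tag{7}
$$

where

$$
\delta=\vartheta\,\big(1+\sqrt\vartheta\,\|1_m-m\pi\|\big)\,\sup_k\|Y_k\|_2\,\sup_k\|Y_k^{-1}\|_2^2
$$

and $\|\cdot\|_2$ is the spectral norm. Since $Y_0=I$, we have $\delta\ge\vartheta$, so (7) implies (4). The rate asserted in [1] is $\mathcal O((\eta+\zeta)^k)$ for the same $\eta$ and any small $\zeta>0$, and it follows from (5). Inserting the largest step-size allowed by (7) into (6) gives the complexity asserted in [1], shown in the first row below.

| Setting | Iterations as $\epsilon\to0$ |
|---|---|
| Largest step-size in (7), as in [1] | $\mathcal O\Big(\max\Big\{\frac1{(1-\sigma_A)\underline p},\frac{\delta\mathcal Q^2\bar p}{(1-\sigma_A)^2\underline p}\Big\}\ln\frac1\epsilon\Big)$ |
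| Largest step-size in (4) | $\mathcal O\Big(\max\Big\{\frac1{\underline p},\frac{\vartheta\mathcal Q^2}{(1-\sigma_A)^2}\Big\}\ln\frac1\epsilon\Big)$ |
| Convex components (Remark 3) | $\mathcal O\Big(\max\Big\{\frac1{\underline p},\frac{\vartheta\mathcal Q}{(1-\sigma_A)^2}\Big\}\ln\frac1\epsilon\Big)$ |

One iteration costs agent $i$ at most $2+p_iq_i$ component gradients in expectation. The table therefore also counts component gradients when $p_iq_i=\mathcal O(1)$.

### 4.2 Sketch of the Proof

Fix a horizon $K$. For a random sequence $X=(X_k)_{k\ge0}$ with deterministic $X_0$, define

$$
[X]:=\Big(\sum_{k=0}^K\eta^{-2k}\,\mathbb E\|X_k\|^2\Big)^{1/2},
$$

and define $[X]_\pi$ in the same way from $\|\cdot\|_\pi$. These are weighted $L^2$ seminorms, so the triangle and Cauchy–Schwarz inequalities apply. They are finite for every sequence below, because each iterate takes finitely many values. Writing $X_+:=(X_{k+1})_{k\ge0}$ and shifting the summation index gives, for either seminorm,

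$$
\eta^2[X]^2\le\|X_0\|^2+[X_+]^2,\qquad\text{and hence}\qquad\eta[X]\le\|X_0\|+[X_+].\tag{8}
$$

We work with the total error, the centered gradient and the disagreement:

$$
Z:=[z-z^*],\qquad h_k:=g_k-\nabla F(z^*),\qquad e_k:=z_k-Jx_k.
$$

Up to initial terms, Lemma 2 bounds $[e]$ by a multiple of $\alpha[h]$, and Lemma 3 bounds $[h]$ by a multiple of $Z$. Proposition 1 bounds $Z$ in terms of $[e]$ and $[h]$. Under (4), the three estimates give a bound on $Z$ that does not depend on $K$.

### 4.3 Auxiliary Results

Assumptions 1–3 are in force throughout. This subsection uses only the following consequences of (4):

$$
\mu\alpha\le\underline p,\qquad \mu\alpha\le L\alpha\le\frac{1-\sigma_A}{100},\qquad 1-\eta^2\le\frac{\mu\alpha}2.\tag{9}
$$

We begin with the standard properties of the weights.

**Lemma 1.** *We have $\sigma_A<1$. For all $X\in\mathbb R^{m\times n}$ and $k\ge0$:*

*(a) $\|AX\|_\pi\le\|X\|_\pi\le\|X\|$;*

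*(b) $\|AX\|_\pi\le\sigma_A\|X\|_\pi$ if $JX=0$;*

*(c) $\|Y_k^{-1}X\|\le\vartheta\|X\|_\pi$.*

*Proof.* Write $X^j=\pi_jc^j$. Since $\sum_ja_{ij}\pi_j=\pi_i$, Jensen's inequality gives

$$
\|(AX)^i\|^2/\pi_i\le\sum_ja_{ij}\pi_j\|c^j\|^2.
$$

Summing over $i$ proves the first inequality in (a). The second holds because $\underline\pi\le\pi_i$.

As $a_{ii}>0$, equality in the first inequality forces $c^j=c^i$ whenever $a_{ij}>0$. All the $c^j$ then coincide by primitivity, and if also $JX=0$, they vanish. By compactness, $A$ has norm less than $1$ on $\ker J$. This norm equals $\sigma_A$, because $A-\pi1_m^\top=A(I-\pi1_m^\top)$ and $I-\pi1_m^\top$ is the $\pi$-orthogonal projection onto $\ker J$. This proves (b) and $\sigma_A<1$.

Finally, $y_k=A^k1_m\ge A^k\pi/\bar\pi=\pi/\bar\pi$ entrywise. Hence $(y_k^i)^{-2}\le\vartheta^2\underline\pi/\pi_i$, which gives (c). ∎

The first estimate says that the gradients control the disagreement.

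**Lemma 2.** *We have $Jx_{k+1}=Jx_k-\alpha Jh_k$, and*

$$
[e]\le\frac{\vartheta}{(1-\sigma_A)^2}\big(2R+6\alpha[h]\big).\tag{10}
$$

*Proof.* Put $u_k:=v_k-h_k$. By (3),

$$
u_{k+1}=Au_k+(A-I)h_k,\qquad u_0=\nabla F(z^*).\tag{11}
$$

Thus $Ju_k=0$ for all $k$, and $Jx_{k+1}=Jx_k-\alpha Jv_k=Jx_k-\alpha Jh_k$.

Next put $d_k:=Y_ke_k$. Since $Y_kJ=A^kJ$, we have $d_k=x_k-A^kJx_k$. Thus $Jd_k=0$, and

$$
d_{k+1}=Ad_k-\alpha u_k-\alpha(I-A^{k+1}J)h_k,\qquad d_0=(I-J)(z_0-z^*).\tag{12}
$$

By Lemma 1(a), both $(A-I)h_k$ and $(I-A^{k+1}J)h_k$ have $\pi$-norm at most $2\|h_k\|$. Let $\beta:=\eta-\sigma_A$, so that $0.99(1-\sigma_A)\le\beta\le1$ by (9). Applying (8) and Lemma 1(b) to (11) and (12) gives

$$
\beta[u]_\pi\le\|u_0\|+2[h],\qquad \beta[d]_\pi\le\|d_0\|+\alpha[u]_\pi+2\alpha[h].
$$

Since $\|d_0\|+\alpha\|u_0\|\le R$, Lemma 1(c) yields

$$
[z-Jx]\le\vartheta[d]_\pi\le\vartheta\beta^{-2}\big(R+4\alpha[h]\big),\tag{13}
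$$

which implies (10). ∎

The second estimate says that the total error controls the gradients.

**Lemma 3.** $[h]^2\le L^2\big(6Z^2+4R^2/\underline p\big)$.

*Proof.* Fix $i$ and $k$, and let $\xi(a):=\nabla f_{i,s_k^i}(a)-\nabla f_{i,s_k^i}(\tilde z^*)$. By (2),

$$
h_k^i=\xi(z_k^i)-\big(\xi(w_k^i)-\mathbb E_k\xi(w_k^i)\big).
$$

A variance is at most the second moment, and $\|\xi(a)\|\le L\|a-\tilde z^*\|$. Therefore

$$
[h]^2\le2L^2\big(Z^2+[w-z^*]^2\big).\tag{14}
$$

The triggering rule gives

$$
\mathbb E\|w_{k+1}^i-\tilde z^*\|^2=(1-p_i)\,\mathbb E\|w_k^i-\tilde z^*\|^2+p_i\,\mathbb E\|z_k^i-\tilde z^*\|^2.
$$

By (8) and $\eta^2\ge1-p_i/2$, it follows that

$$
\frac{p_i}2[w^i-\tilde z^*]^2\le\|z_0^i-\tilde z^*\|^2+p_i[z^i-\tilde z^*]^2.
$$

Dividing by $p_i/2$ and summing over $i$ gives $[w-z^*]^2\le2R^2/\underline p+2Z^2$. Substitute this into (14). ∎

The third estimate comes from strong convexity.

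**Proposition 1.**

$$
Z^2\le\frac{R^2}{\mu\alpha}+\frac14\big(Z+[e]\big)^2+\frac1\mu[e][h]+\frac\alpha{2\mu}[h]^2.\tag{15}
$$

*Proof.* Let $r_k:=Jx_k-z^*$. By Lemma 2 and the definitions,

$$
r_{k+1}=r_k-\alpha Jh_k,\qquad Jr_k=r_k=z_k-z^*-e_k,\qquad\|r_0\|^2\le2R^2.\tag{16}
$$

Expanding the square gives

$$
\|r_{k+1}\|^2\le\|r_k\|^2-2\alpha\langle z_k-z^*,h_k\rangle+2\alpha\langle e_k,h_k\rangle+\alpha^2\|h_k\|^2.
$$

Since $\mathbb E_kh_k=\nabla F(z_k)-\nabla F(z^*)$, Assumption 2 gives $\mathbb E\langle z_k-z^*,h_k\rangle\ge\mu\,\mathbb E\|z_k-z^*\|^2$. Take expectations, sum with the weights $\eta^{-2k}$, and apply Cauchy–Schwarz:

$$
2\mu\alpha Z^2\le[r]^2-[r_+]^2+2\alpha[e][h]+\alpha^2[h]^2.
$$

By (8), (9) and (16),

$$
[r]^2-[r_+]^2\le\|r_0\|^2+(1-\eta^2)[r]^2\le2R^2+\frac{\mu\alpha}2\big(Z+[e]\big)^2.
$$

Combining the last two displays and dividing by $2\mu\alpha$ proves (15). ∎

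## 5 Conclusions and Future Work

The linear convergence of *Push-LSVRG-UP* follows from three estimates in one weighted norm, on a step-size range that contains the range of [1]. The algorithm is unchanged, and we refer to [1] for experiments. We have not optimized the constants, and we do not know whether the factor $\vartheta/(1-\sigma_A)^2$ is necessary. Time-varying networks, where no fixed Perron vector is available, are a natural next case.

## Appendix: Proof of Theorem 1

Suppose that $R<\mu\alpha Z$ for some horizon $K$. By (9),

$$
\frac{R^2}{\underline p}\le\frac{R^2}{\mu\alpha}\le\mu\alpha Z^2\le\frac{Z^2}{100}.
$$

Lemma 3, followed by Lemma 2 and (4), gives

$$
[h]\le\frac52LZ,\qquad[e]\le\frac{\alpha\vartheta}{(1-\sigma_A)^2}(2\mu+15L)Z\le\frac Z{5\mathcal Q}.
$$

Insert these bounds into (15) and use $\alpha L\mathcal Q\le1/100$:

$$
Z^2\le(0.01+0.36+0.5+0.04)\,Z^2=0.91\,Z^2.\tag{17}
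$$

This is impossible, since $0<Z<\infty$. Hence $Z\le R/(\mu\alpha)$ for every $K$, which is (5).

By (5), the series $\sum_k\eta^{-2k}\|z_k-z^*\|^2$ has finite mean, so its terms tend to zero almost surely. Also, $\mathbb E\|z_k-z^*\|^2\le R^2(\mu\alpha)^{-2}\eta^{2k}$ and $\eta^{2k}\le e^{-\mu\alpha k/2}$, which gives (6).

*The lagged variant.* Lemma 3 is unaffected by the lag. The proof of Lemma 2 applies with $b_k:=h_{k-1}$ in place of $h_k$, where $h_{-1}:=h_0$. It gives $Jx_{k+1}=Jx_k-\alpha Jb_k$, and (13) with $[b]$ in place of $[h]$. Redefine

$$
r_k:=Jx_{k+1}-z^*,\qquad e_k:=z_k-Jx_{k+1}=z_k-Jx_k+\alpha Jb_k.
$$

Since $\|h_0\|\le LR$, we have $\|r_0\|\le1.01R$. Thus (16) holds, and so does (15). By (8), $\eta[b]\le LR+[h]$, and therefore

$$
[e]\le\frac{\vartheta}{\beta^2}\big(R+5\alpha[b]\big)\le\frac{\vartheta}{\eta\beta^2}\big(1.05R+5\alpha[h]\big).
$$

As $\eta\beta^2\ge0.97(1-\sigma_A)^2$, the bound (10) holds too. The argument leading to (17) now applies unchanged. ∎

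**Remark 3 (convex components).** If every $f_{i,j}$ is also convex, Theorem 1 holds with $L$ in place of $L\mathcal Q$ in (4).

To see this, note that (9) still holds, and put

$$
\phi_i(a):=\langle a-\tilde z^*,\nabla f_i(a)-\nabla f_i(\tilde z^*)\rangle,\qquad S^2:=\frac1\mu\sum_{k=0}^K\eta^{-2k}\sum_{i=1}^m\mathbb E\,\phi_i(z_k^i).
$$

Then $Z\le S$, and the proof of Proposition 1 gives (15) with $S$ in place of $Z$.

A convex function $f$ with $L$-Lipschitz gradient satisfies $\|\nabla f(a)-\nabla f(b)\|^2\le L\langle a-b,\nabla f(a)-\nabla f(b)\rangle$ [14, Theorem 2.1.5]. Hence $\mathbb E_k\|\xi(a)\|^2\le L\phi_i(a)$. Repeating the proof of Lemma 3 with $\phi_i(a)/L$ in place of $\|a-\tilde z^*\|^2$, and using $\sum_i\phi_i(z_0^i)\le LR^2$, gives

$$
[h]^2\le6L\mu S^2+4L^2R^2/\underline p.
$$

If $R<\mu\alpha S$, then $LR^2/\underline p\le\mu S^2/100$. It follows that $[h]\le\frac52\sqrt{L\mu}\,S$ and, by (10), that $[e]\le S/(5\sqrt{\mathcal Q})$. These bounds give the contradiction (17) for $S$. Therefore $Z\le S\le R/(\mu\alpha)$.
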